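\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.3in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\renewcommand{\phi}{\varphi}
\newcommand{\Luk}{\textrm{\L}}
\newcommand{\Lu}{\textrm{{\L}u}}
\newcommand{\Rp}{\boldsymbol{R}_{-1}}
\newcommand{\SATL}{\mathrm{SAT}(\Luk)}
\newcommand{\tuple}[1]{\langle #1\rangle}
\newcommand{\qin}{q_{\mathrm{in}}}
\newcommand{\qf}{q_{\mathrm{f}}}

\title{Bounded models and quantifier prefixes\\ in unbounded {\L}ukasiewicz logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hanikov\'a and Jankovec bounded the truth values needed to satisfy a formula of propositional unbounded {\L}ukasiewicz logic, and used the bound to reduce satisfiability to {\L}ukasiewicz logic. We study how far these two results extend to predicate logic, over safe real-valued structures in a finite relational signature without equality or nullary predicates. Both extend to sentences with a prefix in $\exists^*\forall^*$ and to one-variable sentences. For every prefix outside $\exists^*\forall^*$, satisfiability is $\Sigma_2$-complete as soon as there are two predicates. It therefore does not reduce to satisfiability in predicate {\L}ukasiewicz logic, and no function computable from the halting problem bounds the truth values that a model needs. The same holds for two-variable sentences with a single unary predicate. With a single predicate, computable bounds and many-one reductions fail for every prefix outside $\exists^*\forall^*$, except possibly $\forall\exists$.
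\end{abstract}

\section{Introduction}

Quantifiers change the algorithmic character of the infinite-valued {\L}ukasiewicz logic \Luk. Propositional satisfiability and positive satisfiability are both NP-complete, by Mundici's theorem \cite{Mundici}. In predicate logic the two problems separate. Ragaz \cite{RagazThesis} showed that the set $\SATL$ of sentences that take the value $1$ in some $[0,1]$-valued structure is $\Pi_1$-complete. He also showed that the tautologies are $\Pi_2$-complete, so that positive satisfiability is $\Sigma_2$-complete; see the survey \cite{HMN}. Satisfiability remains undecidable in a language of several unary predicates \cite{RagazMonadic}.

Unbounded {\L}ukasiewicz logic \Lu\ \cite{CGNS,CJN} takes its truth values in $\Rp$, the ordered additive group of the reals with the constant $-1$. It was proposed as a logic of gradable predicates, so its first-order version is of direct interest. Modal and one-variable logics over the group of the reals are studied in \cite{DMS,MT}, and a pointed modal logic in \cite{JP}.

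Hanikov\'a and Jankovec \cite{HJ} connected propositional satisfiability in the two logics. They first proved that a satisfiable formula of size $N$ is satisfied in $[-2^M,2^M]$ for some $M=O(N\log N)$. They then mapped this interval linearly into $[0,1]$, obtaining a polynomial-time reduction between the existential theories of the two algebras. Their translation adds no boolean negations, so it also reduces satisfiability of terms to satisfiability of terms.

Here we locate the limit of this method in predicate logic. We use the customary semantics of safe structures \cite{Hajek}, in which every formula has a value. Each such structure is bounded, and linear rescaling commutes with the quantifiers. Thus every individual model can be moved into $[0,1]$, and the question is whether the scale can be found from the sentence.

For a fixed finite relational signature without equality or nullary predicates, the answer is as follows. A polynomial $M$ suffices for prefixes in $\exists^*\forall^*$ and for one-variable sentences. For \emph{every} prefix outside $\exists^*\forall^*$, given at least two predicates, satisfiability is $\Sigma_2$-complete. This excludes any reduction to $\SATL$, by rescaling or otherwise, and $M$ cannot be bounded even with an oracle for the halting problem. With only one predicate we obtain $\Sigma_2$-completeness for two-variable sentences and for the prefixes $\forall\exists\exists$ and $\forall\forall\exists$. We obtain $\Sigma_1$-hardness for $\exists\forall\exists$ and $\forall\exists\forall$, which still excludes computable bounds and many-one reductions. The existence of such bounds and reductions is thereby decided for all prefixes and signatures, apart from the prefix $\forall\exists$ with a single predicate, which we leave open. As a by-product, satisfiability in \Luk\ itself is undecidable with two variables and one unary predicate.

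The classification is modelled on the classical decision problem \cite{BGG}, although in classical logic all the monadic classes used in our lower bounds are decidable. We know of no earlier results on satisfiability in predicate \Lu. Technically, the closest work concerns piecewise affine dynamics, since a monadic $\forall\exists$-sentence asserts that a polyhedral relation has a bounded infinite path. Planar piecewise affine maps simulate Turing machines \cite{KCG}. Their mortality problem is undecidable \cite{BBKPT}, and it is $\Pi_2$-complete over the integers \cite{BenAmram}. Post's correspondence problem is reduced to the existence of a bounded trajectory of a planar affine system in \cite{Stateless}. For $\Sigma_2$-hardness we need a bounded path, starting at an arbitrary real point, to carry both a natural number and an infinite computation. We achieve this by combining Hooper's theorem \cite{Hooper} with a clock that boundedness forces to be reset. We borrow the coding of stacks from \cite{KCG} and that of counters from \cite{Minsky}. The checking of zero tests on side branches, used in Section~\ref{s:one}, is familiar from weighted timed games \cite{BBM}.

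Section~\ref{s:prelim} fixes the semantics, and Section~\ref{s:bounded} contains the positive results. The lower bounds are proved in Section~\ref{s:two} for two predicates and in Section~\ref{s:one} for one. Section~\ref{s:class} assembles the classification and shows that admitting unsafe structures does not restore the reduction.

\section{Preliminaries}\label{s:prelim}

A \emph{signature} is a finite nonempty set of predicate symbols of positive arity. There are no function symbols, individual constants or equality. Formulas of \Lu\ are built from atoms by the quantifiers and the operations of
\[
\Rp=\tuple{\mathbb R,+,-,\land,\lor,0,-1}.
\]
The size $\sharp(\phi)$ is the number of symbols in $\phi$.

A \emph{structure} consists of a nonempty domain $D$ and a function $D^r\to\mathbb R$ for each $r$-ary predicate. The quantifiers $\forall$ and $\exists$ denote infimum and supremum. The structure is \emph{safe} if all the infima and suprema needed to evaluate formulas exist in $\mathbb R$. This holds exactly when all predicates are bounded. Indeed, if $P$ is unbounded, then $\forall\bar x\,P(\bar x)$ or $\exists\bar x\,P(\bar x)$ has no value. If all predicates have absolute value at most $B\geq1$, then every formula $\phi$ has absolute value at most $\sharp(\phi)B$.

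A \emph{model} of a sentence is a safe structure in which its value is nonnegative, and the sentence is \emph{satisfiable} if it has a model. In that case $M(\phi)$ denotes the least integer $M\geq0$ such that $\phi$ has a model whose predicates take values in $[-2^M,2^M]$. A function $f\colon\mathbb N\to\mathbb N$ \emph{bounds} a class of sentences if $M(\phi)\leq f(\sharp(\phi))$ for each satisfiable $\phi$ in the class.

Formulas of \Luk\ are evaluated in $[0,1]$, with $\neg a=1-a$, $a\oplus b=\min(1,a+b)$, $a\otimes b=\max(0,a+b-1)$, and the usual derived connectives. The set $\SATL$ contains sentences of arbitrary signatures. We use the fact that it is $\Pi_1$ \cite{RagazThesis,HMN}. Hardness and completeness refer to computable many-one reductions.

A \emph{constraint} is a combination, by conjunction and disjunction, of non-strict linear inequalities with rational coefficients. Clearing denominators and using $\land$ and $\lor$, one can write any constraint as $t\geq0$ for a term $t$ of $\Rp$. Let $Q=Q_1\dots Q_n$ be a quantifier prefix and $C$ a constraint on $(\mathbb R^d)^n$. A \emph{solution} of $Q\,C$ is a nonempty bounded set $X\subseteq\mathbb R^d$ such that, classically,
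\[
Q_1a_1\in X\ \dots\ Q_na_n\in X\quad C(a_1,\dots,a_n).
\]
Any nonempty bounded $X\subseteq\mathbb R^d$ is regarded as a safe structure for unary predicates $\bar P=(P_1,\dots,P_d)$, interpreted as the coordinates.

\begin{lemma}\label{l:compact}
\begin{enumerate}
\item Given a safe structure for unary predicates $\bar P$, let $X$ be the closure of the range of $\bar P$. Every sentence has the same value in the given structure and in $X$, and all infima and suprema are attained in $X$.
\item From $Q$ and $C$ as above one can compute a sentence with prefix $Q$ and $d$ unary predicates that is satisfiable if and only if $Q\,C$ has a solution.
\end{enumerate}
\end{lemma}

\begin{proof}
By induction, every formula $\psi(x_1,\dots,x_n)$ defines in $X$ a Lipschitz function $F_\psi$ on $X^n$, and its value at $(a_1,\dots,a_n)$ in the given structure is $F_\psi(\bar P(a_1),\dots,\bar P(a_n))$. For the quantifier step, note that infima and suprema preserve Lipschitz constants and may be taken over a dense subset. They are attained because $X$ is compact.

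For the second claim, write $C$ as $t\geq0$ and take $Q_1x_1\dots Q_nx_n\,t(\bar P(x_1),\dots,\bar P(x_n))$. Every solution is a model of this sentence. Conversely, the compact set associated with a model is a solution, since its suprema are attained.
\end{proof}

Lower bounds for satisfiability persist when we add vacuous quantifiers or unused predicates, or replace $P(x)$ by $P(x,\dots,x)$. It is therefore enough to prove them for short prefixes and unary predicates.

\section{Bounded models}\label{s:bounded}

We begin by checking that the rescaling of \cite[Section 4]{HJ} works in the presence of quantifiers.

\begin{lemma}\label{l:scale}
From a sentence $\phi$ of \Lu\ and an integer $M\geq0$ one can compute, in time polynomial in $\sharp(\phi)+M$, a sentence $S(\phi,M)$ of \Luk\ such that $S(\phi,M)\in\SATL$ if and only if $\phi$ has a model whose predicates take values in $[-2^M,2^M]$.
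\end{lemma}

\begin{proof}
Put $N=\sharp(\phi)$, $K=M+N+1$ and $\rho(a)=\frac12+2^{-K}a$. For $1\leq i\leq K$ let $z_i$ be the sentence $\exists x\,Z_i(x)$, where $Z_i$ is a new predicate. The axioms
\[
z_1\leftrightarrow\neg z_1,\qquad (z_{i+1}\oplus z_{i+1})\leftrightarrow z_i\quad(i<K)
\]
hold exactly when each $z_i$ has the value $2^{-i}$. Then $z_1$, $\neg(z_1\oplus z_K)$ and $\beta=z_1\oplus z_{N+1}$ have the values $\rho(0)$, $\rho(-1)$ and $\rho(2^M)$. For each predicate $P$ of $\phi$ add the axiom
\[
\forall\bar x\,\bigl((\neg\beta\to P(\bar x))\land(P(\bar x)\to\beta)\bigr).
\]
The interpretations of $P$ allowed by these axioms are exactly the compositions of $\rho$ with functions into $[-2^M,2^M]$.

Let $\tau$ fix atoms and commute with $\land,\lor,\forall,\exists$, and set
\begin{gather*}
\tau(0)=z_1,\qquad \tau(-1)=\neg(z_1\oplus z_K),\qquad \tau(-\psi)=\neg\tau(\psi),\\
\tau(\psi+\chi)=(\tau(\psi)\oplus\tau(\chi))\otimes(z_1\oplus(\tau(\psi)\otimes\tau(\chi))).
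\end{gather*}
The last expression computes $\tau(\psi)+\tau(\chi)-\frac12$, truncated to $[0,1]$. The values of subformulas of $\phi$ lie in $[-N2^M,N2^M]$, which $\rho$ maps into $[0,1]$. By induction, the value of $\tau(\psi)$ is therefore the image under $\rho$ of the value of $\psi$, for every subformula $\psi$. Let $S(\phi,M)$ be the conjunction of the axioms and $z_1\to\tau(\phi)$.
\end{proof}

\begin{corollary}\label{c:upper}
Satisfiability in predicate \Lu\ is $\Sigma_2$. If $f$ bounds a class of sentences, then a sentence $\phi$ of that class is satisfiable if and only if $S(\phi,f(\sharp(\phi)))\in\SATL$.
\end{corollary}

\begin{proof}
A sentence $\phi$ is satisfiable if and only if $S(\phi,M)$ belongs to the $\Pi_1$ set $\SATL$ for some $M$, and then it belongs there for every $M\geq M(\phi)$.
\end{proof}

We recall the following estimate from \cite[Section 3]{HJ}. If a system $Ax\leq b$ in $m$ unknowns has integer entries of absolute value at most $c\geq1$ and has a real solution, then it has one whose coordinates have absolute value at most $(mc)^m$.

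\begin{lemma}\label{l:finite}
Let $\sigma$ have maximal arity $r$. If a $\sigma$-sentence $\phi$ of size $N$ has a model with $k$ elements, then $M(\phi)\leq\lceil m\log_2(2mN)\rceil$, where $m=|\sigma|k^r$.
\end{lemma}

\begin{proof}
Regard the at most $m$ values of the predicates as unknowns. An instance of a subformula is obtained by assigning elements to its free variables. Associate an affine form with each instance, in the obvious way for atoms, constants, $+$ and $-$. For a lattice connective or a quantifier, select an argument or instance at which the extremum is attained in the given model, and use its form. In each form the absolute values of the integer coefficients, including the constant, add up to at most $N$.

Require each selected form to be extremal among its competitors, and the form of $\phi$ to be nonnegative. This linear system has entries of absolute value at most $2N$. The given model solves it, and each of its solutions is a model of $\phi$. Apply the estimate above.
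\end{proof}

\begin{theorem}\label{t:positive}
Fix a signature of maximal arity $r$. The sentences that have a prefix in $\exists^*\forall^*$ or use only one variable are bounded by a function in $O(N^r\log N)$. Their satisfiability reduces to $\SATL$ in polynomial time.
\end{theorem}

\begin{proof}
By Lemmas~\ref{l:scale} and~\ref{l:finite}, it suffices to find a model with at most $N$ elements for each satisfiable $\phi$ of size $N$ in these classes.

Let $\phi$ be $\exists u_1\dots\exists u_k\forall\bar v\,\theta$, where we may assume $k\geq1$. Fix a model. For each $j\geq1$ choose $a_1,\dots,a_k$ at which $\forall\bar v\,\theta$ has value at least $-1/j$. Pulling the predicates back along $i\mapsto a_i$ gives a structure on $\{1,\dots,k\}$ in which $\phi$ has value at least $-1/j$. These structures lie in one compact cube, on which the value of $\phi$ is continuous. The limit of a convergent subsequence is a model.

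If $\phi$ uses one variable, its predicates may be treated as unary. By Lemma~\ref{l:compact} it has a model in which all extrema are attained. Each subformula beginning with a quantifier is a sentence; choose one element at which its value is attained. Restricting the model to these elements, or to any one element if there are no quantifiers, preserves the values of all subformulas.
\end{proof}

\section{Reducing $\Sigma_2$ sets to $\forall\exists$-sentences with two predicates}\label{s:two}

For a constraint $R$, the expression $\forall x\exists y\,R(x,y)$ has a solution exactly when $R$ has a bounded infinite path. The expression does not prescribe where the path starts. Throughout this section, accordingly, runs of machines may begin in \emph{any} configuration.

A Turing machine with a two-way infinite tape is \emph{immortal} if it has an infinite run from some state and some tape contents, with no finiteness condition on the tape. We use Hooper's theorem \cite{Hooper} (see also \cite{KO}): from a Turing machine $A$ one can compute a deterministic Turing machine that is immortal if and only if $A$ does not halt on the empty input.

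A \emph{stack machine} has two stacks, each holding an infinite sequence of bits. The instruction attached to a state is to halt, to push a given bit on a given stack, or to pop a given stack. It also specifies the next state, which may depend on the popped bit. Fix a $\Sigma_2$ set $E\subseteq\mathbb N$.

\begin{lemma}\label{l:stack}
There are stack machines $S_e$ with state set $\mathbb N$, whose instructions are computable from $e$ and the state, with the following properties. If $e\in E$, then $S_e$ has an infinite run that visits finitely many states. If $e\notin E$, then $S_e$ has no infinite run.
\end{lemma}

\begin{proof}
Hooper's theorem gives a computable family of Turing machines $T_{e,m}$ such that $e\in E$ if and only if some $T_{e,m}$ is immortal. Convert each $T_{e,m}$ into a stack machine with finitely many states as follows. Fix a surjection from bit blocks of a suitable length onto the tape alphabet, so that any two stacks describe the two halves of a tape. The main states record the state and the scanned symbol of $T_{e,m}$. A step is simulated by pushing a block for the written symbol and popping a block for the next scanned symbol, through auxiliary states that form no cycle. Every infinite run reaches a main state, so this machine has an infinite run exactly when $T_{e,m}$ is immortal.

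Let $S_e$ be the disjoint union of these machines over all $m$. Numbers that do not code one of their states are halting states.
\end{proof}

We now replace the infinite state set by counters. A counter holds a natural number. It can be incremented, or tested for zero and decremented if it is positive. A run is \emph{bounded} if its counter values are bounded. A \emph{tied machine} has finitely many states, two counters and two stacks, and it halts whenever it is instructed to operate on stack $i$ while counter $i$ is nonzero.

\begin{lemma}\label{l:tied}
From $e$ one can compute a tied machine that has a bounded infinite run if and only if $e\in E$.
\end{lemma}

\begin{proof}
First allow any finite number of counters and unrestricted use of the stacks. One counter $c$ holds a state of $S_e$, one is a clock, and the others are work counters. The program alternates between two phases.
\begin{enumerate}
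\item Empty the clock and the work counters, one after another.
\item Compute the instruction of $S_e$ in state $c$, execute it, and store the next state in $c$. Increment the clock after every instruction of this computation.
\end{enumerate}
The second phase terminates and acts correctly when it is entered at its beginning with empty work counters. We assume nothing about its behaviour otherwise.

The first phase terminates wherever it is entered. A bounded run cannot stay in the second phase forever, because of the clock. Hence every bounded infinite run reaches the beginning of the first phase, and from then on it simulates an infinite run of $S_e$. Conversely, a run of $S_e$ through finitely many states is simulated with bounded counters, since the counter values in a round depend only on the simulated state and the popped bit. So this machine has a bounded infinite run exactly when $e\in E$.

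Next apply Minsky's coding \cite{Minsky}. The counters $c_1,c_2,\dots$ are represented by the exponents of distinct primes $p_1,p_2,\dots$ in a positive integer $n$, held in counter 1. Replace each instruction by a routine which first checks that counter 1 is positive and counter 2 is zero, and halts otherwise. The routine continues as follows.
\begin{itemize}
\item To increment $c_i$, move $n$ to counter 2, and move it back adding $p_i$ for each unit.
\item To test $c_i$, divide $n$ by $p_i$, putting the quotient in counter 2 and the remainder in the finite control. Then empty counter 2, leaving in counter 1 the quotient if the remainder is zero, and $n$ otherwise.
\item To operate on stack 1, move $n$ to counter 2, perform the operation, and move $n$ back. An operation on stack 2 is performed directly.
\end{itemize}
Each routine has at most two loops, placed in succession, and each loop decreases a fixed counter on every pass. Thus an infinite run, wherever it starts, reaches the beginning of a routine and passes the check. From then on the exponents in $n$ follow a run of the previous machine, while any other prime factors of $n$ stay unchanged. Every run of the previous machine is simulated in this way, and the simulation preserves boundedness in both directions.
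\end{proof}

\begin{lemma}\label{l:plane}
From a tied machine one can compute a constraint $R$ on $\mathbb R^2\times\mathbb R^2$ that has a bounded infinite path if and only if the machine has a bounded infinite run.
\end{lemma}

\begin{proof}
Let $I=[0,\frac23]$ and $\pi_d(u)=(u+2d)/4$ for $d\in\{0,1\}$. The sets $\pi_0(I)=[0,\frac16]$ and $\pi_1(I)=[\frac12,\frac23]$ are disjoint subsets of $I$. Define a bit sequence $w(u)$ for each $u\in[0,1)$, one bit at a time, by
\[
w(\pi_d(v))=d\,w(v)\quad(v\in I),\qquad w(u)=000\dots\quad(u\notin\pi_0(I)\cup\pi_1(I)).
\]
A real $a\geq0$ represents the counter value $\lfloor a\rfloor$ and the stack $w(a-\lfloor a\rfloor)$. We use one real for counter 1 and stack 1, and another for counter 2 and stack 2. An instruction leaves one of the reals unchanged and changes the other from $a$ to $a'$ as follows:
\[
\begin{array}{ll}
\text{increment:} & a'=a+1;\\
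\text{test, zero branch:} & a\in I,\ a'=a;\\
\text{test, positive branch:} & a\geq1,\ a'=a-1;\\
\text{push $d$:} & a\in I,\ a'=\pi_d(a);\\
\text{pop $d$:} & a'\in I,\ a=\pi_d(a').
\end{array}
\]
Each such move represents a legal step of the tied machine. Conversely, every run lifts to a sequence of such moves, if a counter value $c$ and a stack $d_1d_2\dots$ are coded by $c+\sum_{j\geq1}2d_j4^{-j}$.

Number the states by natural numbers, and for each state $q$ put
\[
\iota_q(a,b)=\bigl(1+a+b,\ 2q(1+a+b)+b\bigr).
\]
This is an invertible affine map. It sends the quadrant $a,b\geq0$ to points $(x_1,x_2)$ with $x_1\geq1$ and $2q\leq x_2/x_1<2q+1$, so different states have disjoint images. Let $R$ relate $\iota_q(a,b)$ to $\iota_{q'}(a',b')$ whenever $a,b\geq0$ and the instruction of $q$ allows the move from $(q,a,b)$ to $(q',a',b')$. This is a constraint. Its bounded infinite paths represent bounded infinite runs, and every such run is represented.
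\end{proof}

Lemmas~\ref{l:compact}, \ref{l:tied} and~\ref{l:plane}, together with Corollary~\ref{c:upper}, give the following.

\begin{theorem}\label{t:two}
Satisfiability in \Lu\ of $\forall\exists$-sentences with two unary predicates is $\Sigma_2$-complete.
\end{theorem}

\section{Reducing the number of predicates to one}\label{s:one}

With a single unary predicate, solutions are subsets of the line. We make up for the lost dimension with one more quantifier. Given a relation $R$ on a set $\Omega\subseteq\mathbb R$ and a function $g\colon\Omega\to\Omega$, call $X\subseteq\Omega$ \emph{invariant} if it is nonempty and bounded, $g(X)\subseteq X$, and each point of $X$ has an $R$-successor in $X$.

In the next lemma a counter machine is deterministic and has no stacks. On input $m$ it starts in a state $\qin$, with $m$ in the first counter and zero in the others. Whether such a machine fails to halt on some input $m\geq1$ is a $\Sigma_2$-complete problem, being the complement of the totality problem.

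\begin{lemma}\label{l:line}
From a counter machine $A$ one can compute constraints defining $\Omega$, $R$ and the graph of $g$, such that an invariant set exists if and only if $A$ fails to halt on some input $m\geq1$.
\end{lemma}

\begin{proof}
Let $A$ have $k$ counters, and let $p_1=2,p_2,\dots,p_k$ be distinct primes. Take as \emph{labels} the states of $A$, two symbols $q^=,q^>$ for each testing state $q$, and symbols $T_0,\dots,T_k$. Number the labels $0,\dots,L-1$. The set $\Omega$ consists of the points
\[
\tuple{\ell,u}=2\ell+u\quad(0\leq u\leq1),\qquad U(u)=2L+u\quad(u\geq2),\qquad D(u)=-u\quad(u\geq1),
\]
where $\ell$ is a label. It is a finite union of disjoint closed intervals. Put $s=U(2)$. The configuration $(q;c_1,\dots,c_k)$ is coded by $\tuple{q,\prod_jp_j^{-c_j}}$.

The relation $R$ consists of the following moves, each allowed only when its arguments are in the ranges above.
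\begin{enumerate}
\item $U(u)\to U(2u)$ and $U(u)\to D(u+1)$.
\item $D(u)\to D(u/2)$ for $u\geq2$, and $D(u)\to\tuple{\qin,u-1}$ for $u\leq\frac32$.
\item $\tuple{q,u}\to\tuple{q',u/p_i}$, if $q$ increments counter $i$ and passes to $q'$.
\item If $q$ tests counter $i$, passing to $q'$ on zero and to $q''$ after a decrement, the four moves
\[
\tuple{q,u}\to\tuple{q^=,u}\to\tuple{q',u},\qquad
\tuple{q,u}\to\tuple{q^>,p_iu}\to\tuple{q'',p_iu}.
\]
\item $\tuple{T_i,u}\to\tuple{T_i,p_ju}$ for $j\in\{1,\dots,k\}\setminus\{i\}$, and $\tuple{T_i,1}\to s$.
\end{enumerate}
There is no move from a halting state. For each $q$ that tests counter $i$, put
\[
g(\tuple{q^=,u})=\tuple{T_i,u},\qquad g(\tuple{q^>,u})=\tuple{T_0,u},
\]
and let $g$ take the value $s$ on the rest of $\Omega$.

Suppose $X$ is invariant. Since $g(g(x))=s$ for all $x$, there is an infinite $R$-path in $X$ starting at $s$. Being bounded, it passes from $U(2^m)$ to $D(2^m+1)$ for some $m\geq1$. The next moves are forced: $m$ halvings lead to $D(1+2^{-m})$, and then to $\tuple{\qin,2^{-m}}$. This is the code of the initial configuration on input $m$.

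If $\tuple{T_i,u}\in X$ and $u>0$, then a path in $X$ from this point at least doubles $u$ at each move until it reaches $\tuple{T_i,1}$. Hence $1/u$ is a product of primes $p_j$ with $j\neq i$. Now let $q$ test counter $i$, and let $u=\prod_jp_j^{-c_j}$. Applying $g$, we see that $\tuple{q^=,u}\in X$ implies $c_i=0$, and that $\tuple{q^>,p_iu}\in X$ implies $c_i>0$. Our infinite path therefore takes the correct branch at every test, so $A$ does not halt on $m$.

Conversely, suppose $A$ does not halt on $m$. Take the path from $s$ just described. For each point $x$ on it with a label $q^=$ or $q^>$, add a finite path of moves of the fifth kind from $g(x)$ to $s$. The resulting set lies in $[-2^m-1,\,2L+2^m]$ and is invariant.
\end{proof}

For the prefixes $\exists\forall\exists$ and $\forall\exists\forall$ we use queues. A \emph{queue machine of width $j$} has finitely many states, including $\qin$ and $\qf$, digits $0,\dots,b-1$, and a partial transition function $\delta$, undefined at $\qf$. If $\delta(q,d)=(q',v)$, then $v$ is a word of exactly $j$ digits, and the machine passes from state $q$ with queue $dw$ to state $q'$ with queue $wv$. Runs start in $\qin$. Words are read as numbers in base $b$, with the first digit most significant. The next lemma is a standard simulation.

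\begin{lemma}\label{l:queue}
From a Turing machine $T$, run on the empty input, one can compute:
\begin{enumerate}
\item a machine of width $1$ that reaches $\qf$ from the word $10^{n-1}$ for some $n\geq1$ if $T$ halts, and otherwise gets stuck without reaching $\qf$ for every $n\geq1$;
\item a machine of width $2$ that reaches $\qf$ from the word $1$ if and only if $T$ halts.
\end{enumerate}
\end{lemma}

\begin{proof}
Assume that $T$ has a one-way infinite tape. By making it record a mark for every step, assume also that it visits infinitely many cells unless it halts. Use the queue as a circular tape, with $1$ as end marker and $0$ as blank. By keeping the last cell read in its finite control, the queue machine sees two adjacent cells at a time, and can simulate one step of $T$ per revolution.

The first machine gets stuck if $T$ runs out of cells. The second inserts a blank before the marker on every revolution, so it appends at most two digits per step. Pad its output to exactly two digits with a new digit $\#$, and put $\delta(q,\#)=(q,\#\#)$ for $q\neq\qf$.
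\end{proof}

\begin{lemma}\label{l:eae}
From $T$ one can compute a constraint $C$ on $\mathbb R^3$ such that $\exists z\forall x\exists y\,C$ has a solution if and only if $T$ halts.
\end{lemma}

\begin{proof}
Take the machine of width $1$. Number its states and one further label $*$ by natural numbers. Write $r=-z$ and $[\ell,w]=2\ell r+w$ for $0\leq w\leq r$. The constraint says that $r\geq b$ and that $x\to y$ is one of the moves
\begin{gather*}
-r\to[*,1],\qquad [*,w]\to[*,bw]\quad(bw\leq r),\\
[*,r]\to[\qin,r/b],\qquad [\qf,w]\to[\qf,w],
\end{gather*}
or, for some transition $\delta(q,d)=(q',v)$,
\[
[q,w]\to[q',bw-dr+v]\qquad\bigl(dr/b\leq w\leq(d+1)r/b-1\bigr).
\]
For fixed labels and digits these conditions are linear in $x,y,z$.

A solution contains the witness $z=-r$, and hence an infinite path starting at $-r$. This path visits $[*,1],[*,b],\dots$ and must leave the label $*$, so $r=b^n$ for some $n\geq1$. It then follows the run on $10^{n-1}$. As the path is infinite, Lemma~\ref{l:queue} shows that $T$ halts. Conversely, if $T$ halts, the finitely many points of this path, for a suitable $n$, form a solution.
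\end{proof}

\begin{lemma}\label{l:aea}
From $T$ one can compute a constraint $C$ on $\mathbb R^3$ such that $\forall x\exists y\forall z\,C$ has a solution if and only if $T$ halts.
\end{lemma}

\begin{proof}
Take the machine of width $2$. Adding unused states and digits, assume that its states are $k,\dots,2k-1$, with $k\geq3$ and $b\geq5k^2$. At time $t$ it has a state $q_t$ and a word $w_t$ of $t+1$ digits. Put $r_t=b^{t+1}$ and $c_t=q_tr_t+w_t$, and call $r_0,c_0,r_1,c_1,\dots$ the \emph{trace}. The trace ends with $c_t$ if $q_t=\qf$, and with $r_{t+1}$ if the machine is stuck at time $t$ in another state. We have
\begin{equation}\label{eq:ratios}
k\leq\frac{c_t}{r_t}<2k<\frac b{2k}<\frac{r_{t+1}}{c_t}\leq\frac bk<\frac b2,
\end{equation}
whereas terms at least two places apart have ratio at least $b/2$. Thus the predecessor of a term can be recognised by linear inequalities.

Let $\mathrm{Step}(z,x,y)$ be the disjunction of the following constraints:
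\begin{itemize}
\item $qz\leq x\leq(q+1)z-1$ and $y=bz$, for each state $q\neq\qf$;
\item $\qf z\leq x\leq(\qf+1)z-1$ and $y=b$;
\item $0\leq w\leq x/b^2-1$ and $y=q'x+b^2w+v$, for each transition $\delta(q,d)=(q',v)$, where $w$ abbreviates $z-qx/b-dx/b^2$.
\end{itemize}
For positive $x,z$, the first two kinds require $x/z<2k$ and the third requires $x/z>b/(2k)$. Let $z,x$ be consecutive terms of the trace. By \eqref{eq:ratios} and the uniqueness of base-$b$ digits, $\mathrm{Step}(z,x,y)$ holds exactly when $y$ is the next term, or when $x=c_t$, $q_t=\qf$ and $y=b$.

Let $C$ be the conjunction of three conditions:
\begin{enumerate}
\item either $x=b$ and $y=c_0$, or $x\geq2b$;
\item $y\geq2x$ or $y=b$;
\item $z\geq x$, or $x\geq bz/2$, or $\mathrm{Step}(z,x,y)$.
\end{enumerate}
If the machine reaches $\qf$, its trace is a solution, with $y$ the next term after $x$, or $y=b$ at the last term.

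Conversely, let $X$ be a solution and choose a witness $y=f(x)$ for each $x\in X$. All points of $X$ are at least $b$, so the second condition and boundedness give $r_0=b\in X$. The first condition gives $f(r_0)=c_0$. By the third, applied with $z$ the preceding term, the iterates of $f$ follow the trace. The trace is finite because $X$ is bounded. It cannot end with a term $r_{t+1}$, since $f$ would have no admissible value there. Hence the machine reaches $\qf$.
\end{proof}

\begin{theorem}\label{t:one}
With a single unary predicate, satisfiability in \Lu\ is $\Sigma_2$-complete for two-variable sentences and for each of the prefixes $\forall\exists\exists$ and $\forall\forall\exists$. It is $\Sigma_1$-hard for each of the prefixes $\exists\forall\exists$ and $\forall\exists\forall$.
\end{theorem}

\begin{proof}
We pass from constraints to sentences by Lemma~\ref{l:compact}; the upper bound is Corollary~\ref{c:upper}. The last assertion follows from Lemmas~\ref{l:eae} and~\ref{l:aea}.

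Take $\Omega,R,g,s$ from the proof of Lemma~\ref{l:line}. The solutions of
\[
\forall x\exists y\exists z\,\bigl(R(x,y)\text{ and }z=g(x)\bigr)
\]
are the invariant sets. If $t_R$ and $t_g$ are terms for the two constraints, the corresponding sentence has the same value as the two-variable sentence
\begin{equation}\label{eq:twovar}
\forall x\,\bigl(\exists y\,t_R(P(x),P(y))\land\exists y\,t_g(P(x),P(y))\bigr).
\end{equation}

For the prefix $\forall x\forall z\exists y$, put $\alpha=-\frac13$ and $\beta=-\frac23$, both outside $\Omega$. Take the disjunction of the five constraints
\[
\begin{array}{lll}
x,z\in\Omega,\ y=\alpha; & x=\alpha,\ y=\beta; & x=\beta,\ y=s;\\[2pt]
x\in\Omega,\ z=\alpha,\ R(x,y);\quad & x\in\Omega,\ z=\beta,\ y=g(x).\quad
\end{array}
\]
If $X$ is invariant, then $X\cup\{\alpha,\beta\}$ is a solution. Conversely, a solution $Y$ is contained in $\Omega\cup\{\alpha,\beta\}$. Taking $z=x$ repeatedly shows that it contains $\alpha$, $\beta$ and $s$. Taking $z=\alpha$ and $z=\beta$ then shows that $Y\cap\Omega$ is invariant.
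\end{proof}

The bounded part of Lemma~\ref{l:line} also brings Ragaz's theorem \cite{RagazMonadic} down to one predicate.

\begin{corollary}
Satisfiability in \Luk\ is $\Pi_1$-complete for two-variable sentences with a single unary predicate.
\end{corollary}

\begin{proof}
In Lemma~\ref{l:line}, delete the two rays, put $s=\tuple{\qin,1}$, and divide all points by $2L$. Then $\Omega\subseteq[0,1]$, and an invariant set exists exactly when $A$ does not halt from empty counters. For each term $t$ in \eqref{eq:twovar} one can compute a term of \Luk\ defining $((t+1)\lor0)\land1$ on $[0,1]^2$ \cite[Lemma 3.1.9]{CDM}. It takes the value $1$ exactly where $t\geq0$. The proof of Lemma~\ref{l:compact} now applies with the designated value $1$.
\end{proof}

\section{Classifying the quantifier prefixes}\label{s:class}

\begin{theorem}\label{t:class}
Let $\sigma$ be a signature and $Q$ a quantifier prefix, with $|\sigma|\geq2$ or $Q\neq\forall\exists$. For the class of prenex $\sigma$-sentences of \Lu\ with prefix $Q$, the following are equivalent:
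\begin{enumerate}
\item $Q\in\exists^*\forall^*$;
\item the class is bounded by a polynomial;
\item the class is bounded by a computable function;
\item its satisfiability problem has a polynomial-time many-one reduction to $\SATL$;
\item its satisfiability problem has a computable many-one reduction to $\SATL$.
\end{enumerate}
Suppose that these conditions fail, and that either $|\sigma|\geq2$ or $Q$ contains $\forall\exists\exists$ or $\forall\forall\exists$ as a subsequence. Then satisfiability is $\Sigma_2$-complete, it is not Turing reducible to $\SATL$, and no function computable from the halting problem bounds the class.
\end{theorem}

\begin{proof}
Theorem~\ref{t:positive} gives $1\Rightarrow2$. Lemma~\ref{l:scale} and Corollary~\ref{c:upper} give $2\Rightarrow4$ and $3\Rightarrow5$, while $2\Rightarrow3$ and $4\Rightarrow5$ are trivial.

Suppose $Q\notin\exists^*\forall^*$. Then $Q$ contains $\forall\exists$ as a subsequence. Unless $Q=\forall\exists$, it also contains one of $\forall\forall\exists$, $\exists\forall\exists$, $\forall\exists\exists$ and $\forall\exists\forall$. By Theorem~\ref{t:two} or Theorem~\ref{t:one}, satisfiability is $\Sigma_1$-hard. It is therefore not $\Pi_1$, and condition 5 fails.

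Under the additional assumptions, the same two theorems and Corollary~\ref{c:upper} give $\Sigma_2$-completeness. A Turing reduction to $\SATL$ would make the problem decidable from the halting problem, which no $\Sigma_2$-complete set is. By Corollary~\ref{c:upper}, a bound computable from the halting problem would have the same effect.
\end{proof}

Satisfiability in predicate \Lu\ is thus many-one equivalent to \emph{positive} satisfiability in predicate \Luk, both being $\Sigma_2$-complete. This distinction between the two target problems does not arise in the propositional case, where both are NP-complete.

We have not decided the case excluded from Theorem~\ref{t:class}. It already expresses Erd\H{o}s's question whether every $2^n$ with $n\geq9$ has a digit $2$ in base three (see \cite{Lagarias}). Let $R(x,y)$ be the disjunction of
\[
x\geq512,\ y\in\{2x,-x\};\qquad x\leq-3,\ y\in\{x/3,(x+1)/3\};\qquad x=-1,\ y=512.
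\]
A bounded infinite path cannot stay on either ray, so it visits $-1$ infinitely often. Between two visits it climbs to some $2^n$ with $n\geq9$ and then travels from $-2^n$ to $-1$. The latter is possible exactly when $2^n$ has only the ternary digits $0$ and $1$. The corresponding $\forall\exists$-sentence with one unary predicate is therefore satisfiable if and only if Erd\H{o}s's question has a negative answer.

Finally, one might prefer to admit unbounded predicates. Call a sentence \emph{weakly satisfiable} if its value is defined and nonnegative in some structure, safe or not. Under this semantics, satisfiability in predicate \Lu\ reduces to no arithmetical problem at all.

\begin{proposition}
Weak satisfiability is $\Sigma^1_1$-hard for two-variable sentences with four unary predicates.
\end{proposition}

\begin{proof}
It is $\Sigma^1_1$-hard to decide whether a nondeterministic two-counter machine has a run from its initial configuration that visits its initial state infinitely often \cite{AH}. Let the predicates hold the state, numbered by an integer, the two counters, and a countdown $h$. Let a term $t_0$ express the initial configuration. Let a term $t_1$ express one transition together with $h\geq0$ and, unless the current state is initial, $h'=h-1$. Write the transitions with the guards $c=0$ or $c\geq1$, and the terms as joins of meets of the affine forms involved. Each meet contains an equation, so $t_0,t_1\leq0$. Consider
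\[
\exists x\,t_0(\bar P(x))\land\forall x\exists y\,t_1(\bar P(x),\bar P(y)).
\]
A recurring run gives this sentence the value $0$, with $h$ the time until the next visit to the initial state.

Conversely, suppose its value is nonnegative. Choose elements $a_0,a_1,\dots$ such that $t_0\geq-\frac1{10}$ at $a_0$ and $t_1\geq-2^{-n}/10$ at $(a_{n-1},a_n)$. Each step satisfies the conditions of one transition up to this error, and the errors add up to at most $\frac15$. Rounding the state and the counters therefore gives a genuine run. The countdown stays at least $-\frac1{10}$ and drops by at least $\frac9{10}$ at each non-initial state, so the run is recurring.
\end{proof}

\end{document}
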